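# On the range of extrapolation for a failure set in function space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The probability of a failure set in $C[0,1]$ can be estimated as far beyond the sample as in Euclidean space, provided that the marginal parameters can be estimated uniformly at the one-dimensional rate. We ask how far one can go without that assumption. The process is in a max-domain of attraction, its margins are continuous and satisfy a bias condition, its smallest extreme value index $\underline\gamma$ exceeds $-1/2$, and the standardized failure sets have non-vanishing exponent measure and negligible boundaries. Given a modulus of continuity for the standardized paths, we find a condition, involving a truncated entropy sum, that is sufficient for consistency of a new estimator and necessary, in the minimax sense, for consistency of any estimator. The estimator uses neither the modulus nor $\underline\gamma$. For exact Pareto processes about whose modulus nothing is known, one can reach all polynomially small probabilities and no smaller ones if $\underline\gamma>0$, and probabilities of order $1/n$ and no smaller ones if $-1/2<\underline\gamma<0$.

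*Keywords and phrases:* failure probability; functional extremes; extrapolation; entropy; minimax lower bound

## 1 Introduction and result in function space

Let $X,X_1,\dots,X_n$ be i.i.d. random elements of $C[0,1]$, and let $C_n$ be a known Borel set of paths with $p_n:=P\{X\in C_n\}=O(1/n)$. Ferreira, de Haan and Lin (2005) fit a generalized Pareto tail to the $k$ largest observations at each $s\in[0,1]$, shrink the standardized failure set by a factor $c_n\asymp k/(np_n)$, and count the observations in it. Their estimator has vanishing relative error in the range

$$\frac{w(c_n)}{\sqrt k}\to0,\qquad w:=w_{\underline\gamma},\quad w_\gamma(x):=x^{-\gamma}\int_1^xy^{\gamma-1}\log y\,dy. \tag{1}$$

Here $\underline\gamma>-1/2$ is the minimum of the extreme value index function. The order of $w(x)$ is $\log x$, $\log^2x$ or $x^{-\underline\gamma}$ according as $\underline\gamma$ is positive, zero or negative.

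The range (1) is also the one known in the plane (de Haan and Sinha (1999); Drees and de Haan (2015)), so the passage to function space appears to cost nothing. However, the theorem assumes marginal estimators that converge at rate $\sqrt k$ uniformly in $s$. The domain of attraction condition gives uniform consistency without a rate (de Haan and Lin (2003)). Einmahl and Lin (2006) obtain the rate under an extra bound on the oscillations of the paths. We ask what is left of (1) for paths that are merely continuous, and we determine how the range depends on their modulus of continuity.

Fix $\underline\gamma>-1/2$ and sequences with $k\to\infty$, $k/n\to0$ and $k=O(c_n)$. Write $\|f\|$ for the supremum norm, $C^+$ for the non-negative functions in $C[0,1]$, and $h_\gamma(x):=(x^\gamma-1)/\gamma$. So that the upper and lower bounds concern the same class, the law of $X$ may depend on $n$. The quantities $\nu$, $\bar\gamma$ and $\omega$ below may not.

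1. (Domain of attraction, cf. de Haan and Lin (2001)) The distribution function $F_s$ of $X(s)$ is continuous, and $\xi(s):=1/(1-F_s(X(s)))$ has paths in $C^+$. There is a measure $\nu$ on $C^+\setminus\{0\}$, homogeneous of order $-1$ and finite on $\{\|f\|>1\}$, such that
$$t_nP\{\xi/t_n\in A\}\to\nu(A)$$
whenever $t_n\to\infty$ and $A$ is a Borel set at positive distance from $0$ with $\nu(\partial A)=0$.

2. (Marginal bias) Let $U_s:=(1/(1-F_s))^\leftarrow$. There are $\gamma(s)$, $a_s>0$ and $b_s$, continuous in $s$ and depending on $n$, with $\underline\gamma\le\gamma(s)\le\bar\gamma$ and $\min_s\gamma(s)=\underline\gamma+o(1/\log k)$, such that
$$T_s:=b_s+a_sh_{\gamma(s)},\qquad D_n(x):=\sup_s\frac{|U_s(nx/k)-T_s(x)|}{a_sx^{\gamma(s)}}$$
satisfy, for every $K>1$,
$$\sup_{1/K\le x\le1}D_n(x)\to0,\qquad w(c_n)\sup_{1\le x\le Kc_n}\frac{D_n(x)}{1+w(x)}\to0 .$$

3. (Failure set) Let $R_nf(s):=T_s^\leftarrow(f(s))\in[0,\infty]$. There are Borel sets $S_n\subset C^+$ such that $f\in C_n\Leftrightarrow R_nf\in c_nS_n$ whenever $R_nf$ is finite. Moreover
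$$\inf_n\inf_{f\in S_n}\|f\|>0,\qquad \liminf_n\nu(S_n)>0,\qquad \lim_{\delta\downarrow0}\limsup_n\nu(\partial_\delta S_n)=0,$$
where $\partial_\delta S$ is the set of points within distance $\delta$ of both $S$ and $C^+\setminus S$.

4. (Modulus) By a *modulus* we mean a non-decreasing function $\omega$ on $(0,1]$ with $\omega(0+)=0$, $\omega(1)=1$ and $\omega(\delta)/\sqrt\delta$ non-increasing. Put $[f]_K:=(f\vee K^{-1})\wedge K$ and $\mathrm{Lip}_\omega f:=\sup_{s\ne s'}|f(s)-f(s')|/\omega(|s-s'|)$. For a modulus $\omega$ and every $K>1$,
$$\limsup_n\sup_{n/k\le t\le n}t\,E\big(\mathrm{Lip}_\omega[\xi/t]_K\big)^2<\infty .$$

Condition 4 only gives a name to the roughness of the paths: every fixed law satisfying Condition 1 has a modulus (Lemma 2.1). Define

$$J(m):=\sum_{0\le j\le m}\frac{\omega(2^{-j})}{\sqrt{j+1}} .$$

This is a truncated form of the entropy integral of Dudley (1967).

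We turn to the estimator. Let $X_{(i)}(s)$ be the $i$-th largest observation at $s$, let $\mathrm{av}_j$ denote the average over $j\le i<2j$, and put

$$A_j(s):=\mathrm{av}_jX_{(i)}(s),\quad q:=\lfloor k/16\rfloor,\quad \ell:=\lfloor\sqrt k\rfloor,\quad \mathbb G_m:=\{i2^{-m}:0\le i\le2^m\}.$$

We work on the grid $\mathbb G_{\hat m}$, where

$$\hat m:=\Big\lceil\frac{k}{w_{\check\gamma}(k)^2}\Big\rceil,\qquad \check\gamma:=\frac1{\log(q/\ell)}\min_s\log\frac{X_{(\ell)}(s)-X_{(2\ell)}(s)}{X_{(q)}(s)-X_{(2q)}(s)} .$$

*First step.* For $t\in\mathbb G_{\hat m}$ determine $\tilde T_t=\tilde b_t+\tilde a_th_{\tilde\gamma(t)}$ from

$$\int_1^2\tilde T_t\Big(\frac k{jy}\Big)dy=A_j(t),\qquad j=q,2q,4q. \tag{2}$$

This is a version of the estimator of Pickands (1975): $2^{\tilde\gamma}=(A_q-A_{2q})/(A_{2q}-A_{4q})$, and then (2) is linear in $\tilde a,\tilde b$. For $i<2q$ put $\tilde V_i(t):=\tilde T_t^\leftarrow(X_{(i)}(t))$, and extend $\tilde V_i$ to $[0,1]$ by linear interpolation.

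*Second step.* For every $s\in[0,1]$ determine $\hat T_s=\hat b_s+\hat a_sh_{\hat\gamma(s)}$ from

$$\mathrm{av}_j\hat T_s(\tilde V_i(s))=A_j(s),\qquad j=1,\ell,q. \tag{3}$$

With $\hat Tf(s):=\hat T_s(f(s))$ and $\hat R_nf(s):=\hat T_s^\leftarrow(f(s))$, define

$$\hat c_n:=\inf_{f\in C_n}\|\hat R_nf\|,\qquad \hat p_n:=\frac1{n\hat c_n}\sum_{i=1}^n1_{\{\hat T(1\vee\hat c_n\hat R_nX_i)\in C_n\}} . \tag{4}$$

A term with $\|\hat R_nX_i\|=\infty$ counts as zero. If some other step is undefined we put $\hat p_n=0$; the proof shows that this has vanishing probability.

**Theorem 1.1.** *Suppose that Conditions 1-4 hold and that*

$$\frac{w(c_n)}{\sqrt k}\;J\Big(\frac k{w(k)^2}\Big)\to0 . \tag{5}$$

*Then $\hat p_n/p_n\xrightarrow{P}1$.*

**Theorem 1.2.** *Let $\underline\gamma$, $k$ and $c_n$ be as above, and let $\omega$ be a modulus for which (5) fails. Put $C_n:=\{f:\max_sf(s)>h_{\underline\gamma}(c_n)\}$. For any sequence of estimators $\check p_n$ there is a sequence of laws satisfying Conditions 1-4 under which $\check p_n/p_n$ does not converge to $1$ in probability.*

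The left hand side of (5) equals $\{w(c_n)/w(k)\}J(m)/\sqrt m$ with $m=k/w(k)^2\to\infty$. Since $J(m)=o(\sqrt m)$ for every modulus, Theorem 1.1 and Lemma 2.1 give

**Corollary 1.1.** *If the law of $X$ does not depend on $n$, Conditions 1-3 hold and $w(c_n)=O(w(k))$, then $\hat p_n/p_n\xrightarrow{P}1$.*

In Section 4 we show, for $\underline\gamma\ne0$, that this range is sharp even among fixed laws with no bias at all.

**Remark 1.1.** *Let $\omega(\delta)\asymp(\log1/\delta)^{-\alpha}$ near zero. Then (5) is (1) if $\alpha>1/2$. It reads $w(c_n)=o(\sqrt k/\log k)$ if $\alpha=1/2$, and $w(c_n)=o(k^\alpha w(k)^{1-2\alpha})$ if $0<\alpha<1/2$.*

**Remark 1.2.** *Condition 2 concerns the one-dimensional margins only. A bound such as (2.7) of Drees and de Haan (2015), holding uniformly in $s$ with $\sqrt kA(n/k)=O(1)$, gives $\sup_{x\ge1/K}D_n(x)=O(k^{-1/2})$. This implies Condition 2 in the whole range (1).*

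**Remark 1.3.** *The stability property of Ferreira, de Haan and Lin corresponds to $S_n=S$ with $\nu(\partial S)=0<\nu(S)$. Condition 3 also covers, without stability, the set of paths that exceed a curve $z_n$ somewhere, provided that $g_n:=R_nz_n/c_n$ satisfies $\min g_n\asymp1$. Indeed, $S_n=\{\Psi_n>1\}$, where $\Psi_n(f):=\max_sf(s)/g_n(s)$ is homogeneous and uniformly Lipschitz, and $\nu\{\Psi_n>x\}=\nu(S_n)/x$ with $\nu(S_n)\asymp1$.*

**Remark 1.4.** *Drees, de Haan and Turkman (2018) interpolate marginal estimators between grid points, which requires the marginal parameters to vary slowly. We interpolate the standardized order statistics, which are regular however $\gamma$, $a$ and $b$ behave. The sample maximum, $j=1$ in (3), is what allows $J$ to be truncated at $k/w(k)^2$.*

## 2 Proof of Theorem 1.1

We need four lemmas and four propositions. Write $L:=\log k$ and $m_n:=k/w(k)^2$. The letter $C$ denotes constants that do not depend on $n$ or $s$. Since the terms of $J$ decrease,

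$$J(2m)\le2J(m),\qquad \omega(2^{-m})\le\frac{J(m)}{\sqrt m},\qquad J(m)\asymp1+\sum_{r\ge0:\,2^r\le m}2^{r/2}\omega(2^{-2^r}). \tag{6}$$

**Lemma 2.1.** *A fixed law that satisfies Condition 1 satisfies Condition 4 for some modulus.*

*Proof.* Let $\mathrm{osc}_\delta f:=\sup_{|s-s'|\le\delta}|f(s)-f(s')|$. The map $f\mapsto(\mathrm{osc}_\delta[f]_K)^2$ is bounded and continuous, and it vanishes for $\|f\|\le1/K$. Hence, as $t\to\infty$, $tE(\mathrm{osc}_\delta[\xi/t]_K)^2$ converges to the $\nu$-integral of this map, which tends to zero with $\delta$. For $1\le t\le t_0$ the same expression is at most $t_0E(K\wedge\mathrm{osc}_\delta\xi)^2$. Being monotone in $\delta$, it therefore tends to zero with $\delta$ uniformly in $t\ge1$.

Choose $1=\delta_0>\delta_1>\dots\to0$ with $\sup_{t\ge1}tE(\mathrm{osc}_{\delta_j}[\xi/t]_j)^2\le8^{-j}$ for $j\ge1$. Then

$$\omega(\delta):=\max_{j\ge0}2^{-j}\min\Big(1,\sqrt{\delta/\delta_{j+1}}\Big)$$

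is a modulus, and $(\mathrm{Lip}_\omega f)^2\le\sum_j4^j(\mathrm{osc}_{\delta_j}f)^2$. Take $f=[\xi/t]_K$ and apply $tE$. A term with $j\ge K$ contributes at most $2^{-j}$. Each of the others contributes at most $4^jK^2tP\{\|\xi\|>t/K\}$, which is bounded. □

The next two lemmas compare $T=b+ah_\gamma$, where $\underline\gamma\le\gamma\le\bar\gamma$, with an arbitrary $T^*=b^*+a^*h_{\gamma^*}$, where $a,a^*>0$. Put

$$d(u):=\frac{T^*(e^u)-T(e^u)}{ae^{\gamma u}},\qquad \varphi(u):=e^{\alpha_0+\alpha_1u}-1,$$

with $\alpha_0:=\log(a^*/a)$ and $\alpha_1:=\gamma^*-\gamma$. Then

$$T^\leftarrow(T^*(e^u))=e^u(1+\gamma d(u))_+^{1/\gamma},\qquad \big(e^{\gamma u}d(u)\big)'=e^{\gamma u}\varphi(u). \tag{7}$$

In both lemmas $K$ is fixed. The constant $C$, and the meaning of "large" and "small", depend only on $K,\underline\gamma,\bar\gamma$.

**Lemma 2.2.** *Let $|\gamma^*-\gamma|$, $|a^*/a-1|$ and $|b^*-b|/a$ be at most $r$. If $k$ is large and $rw(k)$ is small, then $|d(u)|\le Crw(k)$ for $-K\le u\le L+K$.*

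*Proof.* We have $|d(0)|\le r$, and $|\varphi(v)|\le Cr(1+|v|)$ on this range because $L\le Cw(k)$. By (7), $|d(u)|\le Cr$ for $u\le0$. For $u\ge0$,

$$|d(u)|\le Cr\Big(e^{-\underline\gamma u}+\int_0^u(1+v)e^{-\underline\gamma(u-v)}dv\Big)\le Crw(k).\qquad\square$$

**Lemma 2.3.** *Let $|d(u_i)|\le\rho$ at three points with $|u_1|,|u_2-L/2|,|u_3-L|\le K$. Let $c\ge k$ and $\Lambda:=w(c)/w(k)$. If $k$ is large and $\rho\Lambda$ is small, then*

$$|d(u)|\le C\rho\Lambda\qquad\text{for }-K\le u\le\log c+K .$$

*Proof.* Put $L^*:=\log c$ and $\kappa:=|\gamma|\vee L^{-1}$. According as $\underline\gamma$ is positive, zero or negative, $\Lambda$ is of order $L^*/L$, $(L^*/L)^2$ or $e^{|\underline\gamma|(L^*-L)}$. For large $k$ each of these expressions is at least the preceding one.

By (7), for $i=1,2$,

$$\Big|\int_{u_i}^{u_{i+1}}e^{\gamma u}\varphi(u)du\Big|\le\rho\,(e^{\gamma u_i}+e^{\gamma u_{i+1}})\le C\rho\kappa\int_{u_i}^{u_{i+1}}e^{\gamma u}du .$$

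With $\Phi_i(\lambda):=\log\int_{u_i}^{u_{i+1}}e^{\lambda u}du$ this gives

$$|\alpha_0+\Phi_i(\gamma+\alpha_1)-\Phi_i(\gamma)|\le C\rho\kappa .$$

The derivative $\Phi_i'(\lambda)$ lies in the right half of $[u_i,u_{i+1}]$ if $\lambda\ge0$, and in the left half if $\lambda\le0$. Hence $\Phi_2'-\Phi_1'\ge L/5$ everywhere. Subtracting the two relations gives $|\alpha_1|\le C\rho\kappa/L$, and then $|\alpha_0|\le C\rho\kappa$. Since $\rho L^*/L$ is small,

$$|\varphi(v)|\le C\rho\kappa(1+|v|/L),\qquad -K\le v\le L^*+K .$$

If $\gamma\ge0$, integrate (7) from $u_1$ to get

$$|d(u)|\le C\rho+C\rho\,(L^*/L)\,\kappa\min(L^*,1/\gamma).$$

The factor $\kappa\min(L^*,1/\gamma)$ is at most $1$ if $\gamma\ge1/L$. Otherwise it is at most $L^*/L$, and then $\underline\gamma\le0$ because $k$ is large. The assertion follows in both cases.

If $\gamma<0$, integrate from $u_3$. For $u\le u_3$ we get $|d(u)|\le\rho+C\rho\kappa\min(L,1/|\gamma|)\le C\rho$. For $u=u_3+z$ with $z>0$,

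$$|d(u)|\le C\rho\,e^{|\gamma|z}\Big\{1+\kappa\int_0^z(1+v/L)e^{-|\gamma|v}dv\Big\}.$$

If $|\gamma|\ge1/L$, the expression in braces is at most $3$. Otherwise it is at most $e^{z/L}$, and $|\gamma|+1/L\le|\underline\gamma|$. In both cases $|d(u)|\le C\rho e^{|\underline\gamma|z}\le C\rho\Lambda$. □

**Lemma 2.4.** *Let $\mu_1,\mu_2,\mu_3$ be the empirical distributions of three finite lists of positive numbers, each lying strictly to the left of the next, and let $y_1<y_2<y_3$. There is exactly one $(\gamma,a,b)$ with $a>0$ and $\int(b+ah_\gamma)d\mu_i=y_i$ for $i=1,2,3$. It depends continuously on the lists and on the $y_i$.*

*Proof.* Put $g_i(x):=\mu_{i+1}(x,\infty)-\mu_i(x,\infty)$ and $\lambda:=(y_3-y_2)/(y_2-y_1)$. Eliminating $a$ and $b$ leaves the equation $\int x^{\gamma-1}(g_2-\lambda g_1)dx=0$. The function $g_2-\lambda g_1$ changes sign once, from negative to positive, at some $x_0$. So $\int(x/x_0)^{\gamma-1}(g_2-\lambda g_1)dx$ increases strictly from $-\infty$ to $\infty$ as a function of $\gamma$. The root is therefore unique. It is continuous because the change of sign at the root persists under small changes of the data. □

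From now on Conditions 1-4 and (5) are in force. The next proposition uses the symmetrization and chaining argument of Jain and Marcus (1975), stopped at a finite grid.

**Proposition 2.1.** *Fix $K>1$. For $1\le j\le k$ put $Y_i:=[j\xi_i/n]_K$, $M_i:=\mathrm{Lip}_\omega Y_i+1_{\{\|Y_i\|>1/K\}}$ and*

$$\Delta_j(s):=\sup_{1/K\le y\le K}\Big|\frac1j\sum_{i=1}^n(Y_i(s)-y)_+-\log\frac Ky\Big| .$$

*For large $n$, all such $j$ and all integers $m\ge1$,*

$$E\sum_iM_i\le Cj,\qquad E\max_{s\in\mathbb G_m}\Delta_j(s)\le\frac{CJ(m)}{\sqrt j},\qquad E\|\Delta_j\|\le\frac{CJ(j)}{\sqrt j}.$$

*Proof.* Conditions 1 and 4 give $E\sum M_i^2\le Cj$. This implies the first bound, since $M_i=0$ or $M_i\ge1$.

The expression between the absolute value signs is centred as soon as $n/k\ge K$. By symmetrization it suffices to bound the supremum of $|\sum_i\eta_i(Y_i(s)-y)_+|$, where the $\eta_i$ are independent random signs. Given the data, this sum vanishes at $y=K$. Its increments are sub-Gaussian with scale $(\sum M_i^2)^{1/2}$ times the length $\omega(|s-s'|)+|y-y'|$.

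Chain along the products of $\mathbb G_{m\wedge2^r}$ with $2^{2^r}+1$ equidistant points of $[1/K,K]$, for $r\ge0$. Between stages $r$ and $r+1$ there are at most $\exp(C2^r)$ links, each of length at most $\omega(2^{-2^r})1_{\{2^r<m\}}+K2^{-2^r}$. The sub-Gaussian maximal inequality and (6) bound the conditional expectation of the supremum by $C(\sum M_i^2)^{1/2}J(m)$. This proves the second bound.

For the third, use $\|\Delta_j\|\le\max_{\mathbb G_j}\Delta_j+\omega(2^{-j})j^{-1}\sum M_i$ and (6). □

Put $V:=k\xi/n$ and $V_i:=k\xi_i/n$, and let $V_{(i)}(s)$ be the $i$-th largest of $V_1(s),\dots,V_n(s)$.

**Proposition 2.2.** *(i) If $j\to\infty$ and $j\le k$, then $\|jV_{(j)}/k-1\|\xrightarrow{P}0$.*

*(ii) $\|\log(V_{(1)}/k)\|=O_P(1)$.*

*(iii) For $j=1,\ell,q$,*

$$\sup_{s\ne t}\frac{(j/k)\,\mathrm{av}_j|V_{(i)}(s)-V_{(i)}(t)|}{\omega(|s-t|)}=O_P(1).$$

*Proof.* (i) We have $\|\Delta_j\|\xrightarrow{P}0$. The sum in $\Delta_j$ is convex in $y$, so its right derivative converges too. That is, $j^{-1}\#\{i:Y_i(s)>y\}\xrightarrow{P}1/y$ uniformly in $s$, for each $y\in(1/K,K)$. Take $y$ close to $1$ on either side.

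(ii) The upper bound follows from $nP\{\|\xi\|>xn\}\to\nu\{\|f\|>1\}/x$. For the lower bound fix $j$. If $\|\Delta_j\|<\log K$, the choice $y=1$ shows that $V_{(1)}(s)>k/j$ for all $s$. The opposite event has probability at most $CJ(j)/\sqrt j$, which is small for large $j$.

(iii) By (i) and (ii), if $K$ is large then with probability close to one all $jV_{(i)}(s)/k$ with $j\le i<2j$ lie in $[1/K,K]$. They are then order statistics of the $Y_i(s)$. Sorting does not increase the $\ell^1$ distance between two vectors, so the supremum is at most $j^{-1}\sum M_i$. □

Choose $K_n\to\infty$ so slowly that $B_n:=\sup_{1\le x\le K_nc_n}D_n(x)/(1+w(x))$ is still $o(1/w(c_n))$. Since $U_s(\xi(s))\le X(s)\le U_s(\xi(s)+)$,

$$|X(s)-T_s(V(s))|\le a_sV(s)^{\gamma(s)}B_n\{1+w(V(s))\}\quad\text{if }1\le V(s)<K_nc_n. \tag{8}$$

The same holds for the pairs $X_{(i)}(s),V_{(i)}(s)$. Put

$$r_n:=J(m_n)/\sqrt k+B_n,\qquad \rho_n:=r_nw(k).$$

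By (5), $r_nw(c_n\vee k)\to0$. In particular $\rho_n\to0$.

**Proposition 2.3.** *For $j=1,\ell,q$, uniformly in $s$,*

$$\max_{j\le i<2j}|\log(j\tilde V_i(s)/k)|=O_P(1),\qquad \frac jk\,\mathrm{av}_j|\tilde V_i(s)-V_{(i)}(s)|=O_P(\rho_n).$$

*Proof.* By (8) and Proposition 2.2(i), for $j=\ell,q$ and uniformly in $s$,

$$X_{(j)}(s)-X_{(2j)}(s)=a_s\Big(\frac k{2j}\Big)^{\gamma(s)}\{h_{\gamma(s)}(2)+o_P(1)\}.$$

Hence $\check\gamma=\underline\gamma+o_P(1/L)$. Since $w_\gamma(k)=\int_0^Lve^{-\gamma(L-v)}dv$, it follows that $\hat m/m_n\xrightarrow{P}1$. Now (6), and Proposition 2.1 with $j=k$ and $K=20$, give

$$\omega(2^{-\hat m})=O_P(\rho_n),\qquad \max_{t\in\mathbb G_{\hat m}}\Delta_k(t)=O_P(r_n). \tag{9}$$

Fix $t$ and write $h:=h_{\gamma(t)}$. For $N\le k$, the familiar variational formula for the sum of the $N$ largest terms reads

$$\frac1k\sum_{i\le N}h([V_{(i)}(t)]_K)=\min_{1/K\le y\le K}\Big\{\frac Nkh(y)+\frac1k\sum_{i=1}^n\big(h([V_i(t)]_K)-h(y)\big)_+\Big\}.$$

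For $v\le K$ we have

$$(h(v)-h(y))_+=h'(y)(v-y)_++\int_y^Kh''(x)(v-x)_+dx .$$

So the expression in braces differs from its expectation by at most $C\Delta_k(t)$. The minimum of the expectation is $\int_0^{N/k}h(K\wedge x^{-1})dx$.

With probability tending to one, $1<V_{(i)}(t)<20$ for all $t$ and all $q\le i<8q$. Subtract the identities for $N=2j-1$ and $N=j-1$, and use (8) and (9). Uniformly on the grid,

$$\frac{A_j(t)-b_t}{a_t}=\int_1^2h\Big(\frac k{jy}\Big)dy+O_P(r_n),\qquad j=q,2q,4q.$$

The solution of (2) is equivariant in location and scale, and it is a smooth function of these three quantities and of $k/q\to16$. Therefore $\tilde\gamma(t)-\gamma(t)$, $\tilde a_t/a_t-1$ and $(\tilde b_t-b_t)/a_t$ are $O_P(r_n)$ uniformly on the grid.

By Lemma 2.2 and (7), $T_t^\leftarrow(\tilde T_t(x))=x(1+O_P(\rho_n))$ uniformly on the grid and in $1/K'\le x\le K'k$, for any fixed $K'$. Invert this monotone relation and use (8) and Proposition 2.2(ii). We obtain

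$$\tilde V_i(t)=V_{(i)}(t)(1+O_P(\rho_n))$$

uniformly in $t\in\mathbb G_{\hat m}$ and $i<2q$. Finally, $\tilde V_i(s)$ is a convex combination of its values at the two neighbouring grid points, with weights not depending on $i$. Both assertions now follow from Proposition 2.2 and (9). □

**Proposition 2.4.** *With probability tending to one, (3) has a unique solution for every $s$, and this solution is continuous in $s$. For every $K>1$,*

$$\sup_s\sup_{1/K\le x\le Kc_n}\Big|\frac{T_s^\leftarrow(\hat T_s(x))}x-1\Big|\xrightarrow{P}0. \tag{10}$$

*Proof.* By Propositions 2.2 and 2.3, with probability tending to one the three lists in (3) are strictly separated and $A_q(s)<A_\ell(s)<A_1(s)$ for all $s$. So Lemma 2.4 applies.

By (3), (8) and the same two propositions, uniformly in $s$,

$$\mathrm{av}_j(\hat T_s-T_s)(\tilde V_i(s))=\mathrm{av}_j\{X_{(i)}(s)-T_s(\tilde V_i(s))\}=a_s(k/j)^{\gamma(s)}O_P(\rho_n).$$

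The continuous function $\hat T_s-T_s$ takes this average value at some $x_j$ between the extremes of the list, and $\log x_j=\log(k/j)+O_P(1)$. With $T^*=\hat T_s$ we thus have $d=O_P(\rho_n)$ at three points within $O_P(1)$ of $0$, $L/2$ and $L$. Lemma 2.3 with $c=c_n\vee k$ gives $d=O_P(r_nw(c_n\vee k))=o_P(1)$ on the required range, uniformly in $s$. Apply (7). □

*Proof.* (of Theorem 1.1) Put $\nu_t:=tP\{\xi/t\in\cdot\}$ and $N_n:=\partial_\delta S_n\cup\{\|f\|>1/\delta\}$. If $f\notin N_n$, then every element of $C^+$ within distance $\delta$ of $f$ belongs to $S_n$ exactly when $f$ does.

Let $t_n\to\infty$. On each set $\{\|f\|\ge x\}$ with $x>0$, $\nu_{t_n}$ converges to $\nu$ weakly, hence in the Prokhorov metric. So for small $\delta$,

$$|\nu_{t_n}(S_n)-\nu(S_n)|\le\nu(\partial_\delta S_n)+o(1),\qquad \nu_{t_n}(\partial_\delta S_n)\le\nu(\partial_{2\delta}S_n)+o(1).$$

By Condition 3 it follows that

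$$\nu_{t_n}(S_n)-\nu(S_n)\to0,\qquad \lim_{\delta\downarrow0}\limsup_n\nu_{t_n}(N_n)=0. \tag{11}$$

Take $t_n=nc_n/k$. By Condition 2, $T_s^\leftarrow(U_s(nx/k))/x\to1$ uniformly in $s$ and in $1/K\le x\le Kc_n$. Hence for large $n$,

$$\|\xi/t_n\|\le1/\delta\ \Longrightarrow\ \|R_nX/c_n-\xi/t_n\|\le\delta,$$

the points with $\xi(s)/t_n<\delta/4$ being covered by monotonicity. Together with (11) this gives

$$p_n\sim\frac k{nc_n}\nu(S_n). \tag{12}$$

For small $\delta$ and large $n$ we have $\nu_{t_n}(S_n\setminus N_n)>0$, so $C_n$ contains an $f$ with $\|R_nf\|\le(\delta+1/\delta)c_n$. With Condition 3 this shows that $\inf_{f\in C_n}\|R_nf\|\asymp c_n$. Rescaling $c_n$ and $S_n$ by reciprocal bounded factors affects none of the conditions, so we may assume that the infimum equals $c_n$. Then (10) and monotonicity give $\hat c_n/c_n\xrightarrow{P}1$.

Now use (10) twice, at levels of order $1$ and of order $c_n$, again covering small values by monotonicity. With probability tending to one,

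$$\big\|c_n^{-1}R_n\hat T(1\vee\hat c_n\hat R_nX_i)-V_i\big\|\le\delta\quad\text{for all }i\text{ with }\|V_i\|\le1/\delta .$$

The sum in (4) then differs from $\#\{i:V_i\in S_n\}$ by at most $\#\{i:V_i\in N_n\}$. These counts are binomial with means $k\nu_{n/k}(S_n)$ and $k\nu_{n/k}(N_n)$. By (11) the sum is $k\{\nu(S_n)+o_P(1)\}$, and (12) completes the proof. □

## 3 Proof of Theorem 1.2

We hide a small change of the marginal tail along one branch of a tree of intervals. The second moment argument for a random branch is modelled on Arias-Castro, Candès, Helgason and Zeitouni (2008).

Write $\gamma:=\underline\gamma$, $L^*:=\log c_n$ and $H(u):=h_\gamma(e^u)$, and introduce the following functions.

| | $\gamma>0$ | $\gamma=0$ | $\gamma<0$ |
|---|---|---|---|
| $\psi(u)$ | $u_+$ | $u_+^2/2$ | $e^{-\gamma u}H(u)_+$ |
| $\Gamma(u,y)$ | $H(u+y)$ | $u+y$ | $H(u)+e^{\gamma u}y$ |
| $\Xi(y)$ | $y$ | $y$ | $H^\leftarrow(y)$ |
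| $G^\circ_\beta(u)$ | $H((1+\beta)u)$ | $h_\beta(e^u)$ | $(1+\beta)H(u)$ |
| $Q(x)$ | $x$ | $x$ | $-\gamma^{-1}\log(1-\gamma x)$ |

For $u\ge0$ we have $1+\psi(u)\asymp1+w(e^u)$ and $\psi'\le C(1+\psi)$. Also $\int\psi^2(u)e^{-u}du<\infty$, because $\gamma>-1/2$. For $\beta\ge0$ put $G_\beta(u):=\Gamma(u,\beta\psi(u))$, a strictly increasing function of $u$.

Restrict $n$ to a subsequence along which the left hand side of (5) stays away from zero. Let $\tau>0$ be a small constant and $\bar\beta:=\tau/\psi(L^*)$. Let $\zeta$ be standard exponential and $u:=\zeta-\log(n/k)$. All our laws have the form

$$X(s)=\Gamma(u,y_u(s)),\qquad y_u(s)=\beta(s)\psi(u)+N_u(s), \tag{13}$$

with $|N_u(s)|\le\varepsilon_n\to0$. Under the *null law* $\beta\equiv0$. Under an *alternative*, $\beta\ge0$ and $\max\beta=\bar\beta$.

*Case A: $J$ is bounded.* Take $N_u=0$, $\varepsilon_n=0$ and the single alternative $\beta\equiv\bar\beta$. Here $\bar\beta\le C\tau/\sqrt k$.

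*Case B: $J$ is unbounded.* Put $\lambda_r:=2^{-2^r}$, $\omega_r:=\omega(\lambda_r)$ and $r_1:=\lfloor\log_2m_n\rfloor$. For $r_0\le r<r_1$ let $\sigma_r:=\omega_r-\omega_{r+1}$, and let $\sigma_{r_1}:=\omega_{r_1}$. If $r_0\to\infty$ slowly enough, summation by parts and (6) give

$$\sum_{r=r_0}^{r_1}\sigma_r2^{r/2}\ge(1-2^{-1/2})\sum_{r=r_0}^{r_1}\omega_r2^{r/2}\ge J(m_n)/C .$$

Define $\theta$ by $\theta\sum_r\sigma_r\sqrt{2^r/k}=\bar\beta$. Then $\theta\le C\tau$, and

$$\delta_r(u):=\theta\sqrt{2^r/k}\,\psi(u)\le\theta\psi(u)/w(k). \tag{14}$$

Start from the interval $[0,\lambda_{r_0-1}]$, of level $r_0-1$. For $r=r_0,\dots,r_1$, divide the middle half of each interval of level $r-1$ into $2^{2^{r-1}-1}$ intervals of length $\lambda_r$, said to be of level $r$. For such an interval $I$, of level $r(I)$, let $\phi_I$ be $1$ on its middle half, $0$ outside $I$, and linear in between.

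Let the $\upsilon_I$ be uniform on $(0,1)$, independent of each other and of $u$. For $0\le\delta\le1$ put $\eta_I(\delta):=1$ if $\upsilon_I\le(1+\delta)/2$, and $\eta_I(\delta):=-1$ otherwise. For $\delta>1$ put $\eta_I(\delta):=\delta$. Thus $\eta_I(\delta)$ is non-decreasing in $\delta$ and has mean $\delta$.

An alternative is specified by a *branch*, that is, a nested sequence of intervals, one of each level. Put $\delta_I:=\delta_{r(I)}$ for $I$ on the branch and $\delta_I:=0$ for all other $I$. Under the null law all $\delta_I$ vanish. Let

$$y_u(s):=\sum_I\sigma_{r(I)}\,\eta_I(\delta_I(u))\,\phi_I(s).$$

Then (13) holds with $\beta(s)\psi(u)=E(y_u(s)\mid u)$ and $\varepsilon_n=2\omega_{r_0}$. Note that $\beta(1)=0$.

**Lemma 3.1.** *If all $|z_I|\le1$, then $\mathrm{Lip}_\omega\big(\sum_I\sigma_{r(I)}z_I\phi_I\big)\le C$.*

*Proof.* Consider an increment over a distance $\delta$. The levels with $\lambda_r\le\delta$ contribute at most $2\omega(\delta)$ in total, since the $\sigma_r$ telescope. A level with $\lambda_r>\delta$ contributes at most $4\omega_r\delta/\lambda_r\le4\omega(\delta)\sqrt{\delta/\lambda_r}$. These terms sum to at most $C\omega(\delta)$. □

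**Proposition 3.1.** *Every sequence of these laws satisfies Conditions 1-4. Moreover, $nc_np_n/k$ tends to $1$ under the null law, and to $e^{Q(\tau)}$ uniformly over the alternatives.*

*Proof. Condition 1.* Fix $s$ and drop it from the notation. Given the $\upsilon_I$, $X$ is strictly increasing in $u$. This is clear for $\gamma\ge0$. For $\gamma<0$ it holds because $y_u$ jumps only upwards and is piecewise of the form $y^0+\beta^0\psi(u)$ with $|y^0|\le\varepsilon_n$ and $\beta^0\ge0$. So $F_s$ is continuous.

Write $X=G_\beta(u')$. If $\gamma\ge0$, this means $u'+\beta\psi(u')=u+\beta\psi(u)+N_u$. If $\gamma<0$, it means $u'-u=\Xi(N_u/(1+\beta'))$ for some $\beta'\in[0,\beta]$. With $\chi(v):=\varepsilon_n\bar\beta(1+\psi(v))$ we obtain in both cases, for a constant $C_0$,

$$|u'-u|\vee|\Xi(N_u)|\le C_0\varepsilon_n,\qquad u'=u+\Xi(N_u)+O(\chi(u)). \tag{15}$$

The first bound gives $\log\xi(s)=\zeta+O(\varepsilon_n)$ uniformly in $s$. Hence Condition 1 holds, with $\nu$ the measure $x^{-2}dx$ on the constant functions.

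*Condition 2.* Let $-K\le v\le L^*+K$ and $v_\pm:=v\pm C_0\varepsilon_n$. The event $\{u'>v\}$ is decided by $u$ alone unless $v_-\le u\le v_+$. In that range, monotonicity of $y_u$ gives

$$N_{v_-}-C\chi(v)\le N_u\le N_{v_+}+C\chi(v).$$

By (15),

$$\{u+\Xi(N_{v_-})>v+C\chi(v)\}\subset\{u'>v\}\subset\{u+\Xi(N_{v_+})>v-C\chi(v)\}.$$

As $N_{v_\pm}$ is independent of $u$, the two outer events have probabilities $(k/n)e^{-v+O(\chi(v))}Ee^{\Xi(N_{v_\pm})}$, with the corresponding signs.

We compare $N_{v_\pm}$ with $N_0$ by replacing the summands on the branch one at a time. At level $r$, with $\delta=\delta_r(v_\pm)$, the two summands are $\sigma_r\phi_I(\eta_I(\delta)-\delta)$ and $\sigma_r\phi_I\eta_I(0)$. Both are centred, bounded by $2\sigma_r$ and independent of the other summands. Their $L^1$ distance is at most $2\sigma_r\delta$. Since $e^\Xi$ has a bounded second derivative near zero, the replacement changes the expectation by at most $C\sigma_r^2\delta$. The total change is $O(\chi(v))$.

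Put $\mu:=\log Ee^{\Xi(N_0)}$, which is $O(\varepsilon_n)$ and continuous in $s$. We have shown that

$$P\{X>G_\beta(v)\}=\frac kn\,e^{-v+\mu+O(\chi(v))}.$$

Since $K$ is arbitrary, inversion gives

$$U_s(nx/k)=G_\beta\big(\log x+\mu+O(\chi(\log x))\big),\qquad 1/K\le x\le Kc_n .$$

Take $T_s(x):=G_\beta^\circ(\log x+\mu)$. It has the required form, with index $\gamma(1+\beta)$, $\beta$ or $\gamma$ in the three columns of the table. The smallest index is $\gamma$ in Case B and $\gamma+O(k^{-1/2})$ in Case A.

Now $G_\beta(v)=G_\beta^\circ(v+\epsilon)$, where $\epsilon=O(\beta|v|)$ for $-K\le v\le0$. For $0\le v\le L^*+K$ we have $\epsilon=0$ if $\gamma\ne0$, and $\epsilon=O(\beta^2v^3)$ if $\gamma=0$. In the last case $\bar\beta L^*\to0$. It follows that $D_n(x)=O(\bar\beta)$ on $[1/K,1]$, and that $D_n(x)=o(\bar\beta)(1+w(x))$ uniformly on $[1,Kc_n]$. Since $\bar\beta\asymp1/w(c_n)$, Condition 2 holds.

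*Condition 3 and $p_n$.* Let $v(\beta)$ solve $G_\beta(v)=H(L^*)$. It decreases in $\beta$, and $v(0)=L^*$. The equation reads $L^*-v=\beta\psi(v)$ if $\gamma\ge0$, and $L^*-v=Q(\beta\psi(L^*)/(1+\beta))$ if $\gamma<0$. Hence $L^*-v(\bar\beta)\to Q(\tau)$. By (15), $p_n\sim(k/n)\exp\{-v(\max\beta)\}$, which gives the stated limits. Also $T_s^\leftarrow(H(L^*))\asymp c_n$ uniformly in $s$, so Remark 1.3 gives Condition 3.

*Condition 4.* In Case A the paths are constant. In Case B put

$$Z(s):=H^\leftarrow(X(s))=u+\Xi(y_u(s))\le\infty,\qquad \bar F_s(z):=P\{Z(s)>z\}.$$

Since $Z(s)-u$ is non-decreasing in $u$, we have $\bar F_s(z-x)\le e^x\bar F_s(z)$ for $x\ge0$.

Fix $K$ and write $\omega:=\omega(|s-t|)$. On $\{u\le L+K\}$, (14) and Lemma 3.1 give $|Z(s)-u|<1$ and $|Z(s)-Z(t)|\le C\omega$ for large $n$. Off this event $Z(t)>L+K-1$. Hence $\bar F_s(z)\le\bar F_t(z-C\omega)$ for $z\le L+K-1$. On $\{u\le L+K-2\}$ it follows that

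$$1/\xi(s)=\bar F_s(Z(s))\le\bar F_t(Z(t)-2C\omega)\le e^{2C\omega}/\xi(t).$$

So $\mathrm{Lip}_\omega\log\xi$ is bounded on that event, for each $K$. For $n/k\le x\le n$, the function $[\xi/x]_{K'}$ is constant unless $|\zeta-\log x|\le1+\log K'$. This last event has probability at most $C/x$, and it implies $u\le L+1+\log K'$. Condition 4 follows. □

**Proposition 3.2.** *If $\tau$ is small, then for large $n$ the law of the sample under the null law and the uniform mixture of its laws under the alternatives are at total variation distance at most $1/2$.*

*Proof.* In Case A the two laws of $X$ agree on $\{X\le0\}=\{u\le0\}$. Condition on $u>0$, an event of probability $k/n$. If $\gamma\ge0$, the Kullback-Leibler divergence of the alternative from the null law is

$$E\{\bar\beta\psi(\zeta)-\log(1+\bar\beta\psi'(\zeta))\}.$$

If $\gamma=-1/\alpha<0$, the divergence in the other direction is

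$$\alpha\log(1+\bar\beta)-(\alpha-1)E\log(1+\bar\beta e^{\zeta/\alpha}).$$

In both expressions the linear terms cancel. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, and $\alpha>2$, both are $O(\bar\beta^2)$. The divergence for the sample is $O(k\bar\beta^2)=O(\tau^2)$, and Pinsker's inequality applies.

In Case B, reveal $u$ and all the values $\eta_I(\delta_I(u))$ for each observation. This can only increase the distance. The variables $u_1,\dots,u_n$ have the same distribution under all laws. For a large constant $A$, not depending on $\tau$, the event

$$\max_i\psi(u_i)\le Aw(k),\qquad \sum_i\psi(u_i)^2\le Ak$$

has probability at least $3/4$. Take $\tau$ so small that $A\theta\le1$ and $2A\theta^2\le1/4$, and condition on values $u_i$ in this event. By (14) all revealed values are signs, and the likelihood ratio of a branch is

$$\prod_{i=1}^n\ \prod_{I\text{ on the branch}}\big(1+\delta_{r(I)}(u_i)\,\eta_{I,i}\big).$$

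If two branches agree exactly up to level $r$, the null expectation of the product of their likelihood ratios is

$$\prod_i\prod_{r'\le r}\big(1+\delta_{r'}(u_i)^2\big)\le\exp(2A\theta^22^r)\le\exp(2^r/4).$$

If they have no interval in common, it is $1$. Two independent uniform branches agree at level $r$ with probability at most $2^{1-2^{r-1}}$. So the conditional $\chi^2$ divergence of the mixture from the null law is at most

$$\sum_{r\ge r_0}2^{1-2^{r-1}}\exp(2^r/4),$$

which tends to zero. The total variation distance is at most $1/4+o(1)$. □

*Proof.* (of Theorem 1.2) Reject the null law when $nc_n\check p_n/k>e^{Q(\tau)/2}$. By Proposition 3.2, for each large $n$ in the subsequence this test errs with probability at least $1/4$ under one of our laws. Choose that law, and for the remaining $n$ choose $X\equiv H(u)$. By Proposition 3.1 the resulting sequence satisfies Conditions 1-4, and for large $n$ an error of the test implies $|\log(\check p_n/p_n)|\ge Q(\tau)/3$. □

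## 4 Result for a fixed Pareto process

The laws of Section 3 change with $n$. We now show that the obstacle is also present for a fixed law on which extreme value theory is exact. The failure set is the crossing of a constant level, as in the blood pressure example of Ferreira, de Haan and Lin (2005).

Call $X$ an *exact Pareto process* (cf. Ferreira and de Haan (2014)) if

$$X(s)=b(s)+a(s)h_{\gamma(s)}(YW(s)),$$

where $\gamma$, $a>0$ and $b$ are fixed continuous functions, $Y$ is standard Pareto, and $W$ is an independent continuous process with values in $[1/e,e]$. In this section an estimator is a function of the sample and of the level.

**Theorem 4.1.** *Let $\underline\gamma>-1/2$, $\underline\gamma\ne0$, and let $t_n\ge n$ be non-decreasing. The following are equivalent.*

*(a) There are estimators $\check p_n$ such that $\check p_n/p_n\xrightarrow{P}1$ for every exact Pareto process with $\min_s\gamma(s)=\underline\gamma$ and all levels $z_n$ with*
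$$p_n:=P\{\max_sX(s)>z_n\}\asymp1/t_n .$$

*(b) $w(t_n)=O(w(n))$. That is, $\log t_n=O(\log n)$ if $\underline\gamma>0$, and $t_n=O(n)$ if $\underline\gamma<0$.*

*Proof.* Assume (b), and take $k=\lfloor\sqrt n\rfloor$ and $c_n=kt_n/n$. We have $\xi=YW/EW$ whenever $Y\ge e^2$. So Condition 1 holds, and Condition 2 holds with $D_n=0$ on $[1/K,\infty)$ for large $n$. From $p_n\asymp1/t_n$ and the bounds on $W$ we get $\min_sR_nz_n(s)\asymp c_n$, so Remark 1.3 gives Condition 3. Since $w(c_n)=O(w(k))$, Corollary 1.1 gives (a).

Now suppose that (b) fails. We use the table of Section 3, with $\gamma=\underline\gamma$. Define $\tau$ by $Q(\tau/2)=Q(1)+3$. Choose $0=n_0<n_1<\dots$ such that $\beta_j:=\tau/\psi(\log t_{n_j})$ satisfies

$$\sum_{j\ge1}\beta_j\le1,\qquad \psi(\log t_{n_j})\sum_{l>j}\beta_l\le1,\qquad \beta_jw(n_j)\le4^{-j}. \tag{16}$$

Regard $[1/4,3/4]$ as the plateau of stage $0$. Inside each plateau of stage $j-1$ place $4^{n_j}$ trapezoids of height one with disjoint supports, and let $\phi_{ji}$ be the sum of the $i$-th trapezoids over these plateaus. For any choice of indices $i_1,i_2,\dots$ there is a point at which all $\phi_{ji_j}$ equal $1$. Put $\phi_{j0}:=0$.

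The parameter is a sequence $\iota$ with $\iota_j\in\{0,\dots,4^{n_j}\}$. Let the $\eta_{ji}$, $1\le i\le4^{n_j}$, be independent of each other and of the standard exponential variable $\zeta$. They are uniform on $[-1,0]$ if $i=\iota_j$, and uniform on $[-1,1]$ otherwise. Put

$$N:=\sum_{j\ge1}2^{-j-1}\sum_i\eta_{ji}\phi_{ji},\qquad \beta:=\sum_{j\ge1}\beta_j\phi_{j\iota_j},$$

$$X(s):=\Gamma\big(\zeta,N(s)+\beta(s)\psi(\zeta)\big)=G^\circ_{\beta(s)}\Big(\zeta+\Xi\Big(\frac{N(s)}{1+\beta(s)}\Big)\Big).$$

Since $|N|\le1/2$, the term with $\Xi$ is bounded by $1$ in absolute value. So $X$ is an exact Pareto process, and its smallest index is $\underline\gamma$ because $\beta(0)=0$.

Let $\pi_j:=\sum_{l<j}\beta_l1_{\{\iota_l\ne0\}}$, so that $\pi_\infty=\max\beta$. For $n_{j-1}<n\le n_j$ take $z_n:=G^\circ_{\pi_j}(\log t_n)$. The solution of $G^\circ_{\pi_\infty}(v)=z_n$ is

$$v=\log t_n-Q(x_n),\qquad x_n:=\frac{(\pi_\infty-\pi_j)\,\psi(\log t_n)}{1+\pi_\infty}\le\tau+1 .$$

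The level is crossed if $\zeta>v+1$, and it is not crossed if $\zeta\le v-1$. Hence $|\log(t_np_n)-Q(x_n)|\le1$ for large $n$, and $p_n\asymp1/t_n$.

At $n=n_j$, (16) gives $x_n\le1$ if $\iota_j=0$, and $x_n\ge\tau/2$ otherwise. Given any estimator, guess that $\iota_j\ne0$ when $\log(t_n\check p_n)>Q(1)+3/2$, and that $\iota_j=0$ otherwise. A wrong guess implies $|\log(\check p_n/p_n)|\ge1/2$.

Give the $\iota_j$ independent priors, each with mass $1/2$ at $0$ and the rest spread uniformly. Condition on all $\iota_l$ with $l\ne j$. This fixes $z_{n_j}$. An observation is then a fixed function of $\zeta$, of the $\eta_{li}$ with $l\ne j$, and of

$$\eta'_{ji}:=\eta_{ji}+2^{j+1}\beta_j\psi(\zeta)1_{\{i=\iota_j\}}.$$

Only the law of the $\eta'_{ji}$ involves $\iota_j$. The largest of the $n_j$ values of $\psi(\zeta)$ is $O_P(w(n_j))$. So by (16), with probability tending to one all the shifts $2^{j+1}\beta_j\psi(\zeta)$ are at most $1$.

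Condition on such values of $\zeta$. The likelihood ratio of $\iota_j=i$ against $\iota_j=0$ exists, is at most $2^{n_j}$, and depends only on coordinate $i$. Under $\iota_j=0$ these $4^{n_j}$ ratios are independent with mean one, so their average has variance at most $2^{-n_j}$. Hence the probability of a wrong guess at stage $j$, averaged over the prior, tends to $1/2$. By Fatou's lemma there is a single $\iota$ for which this probability has upper limit at least $1/2$ as $j\to\infty$. So (a) fails. □

**Remark 4.1.** *Let $\underline\gamma>-1/2$, $\underline\gamma\ne0$ and $k=\lfloor\sqrt n\rfloor$. Then no $C[0,1]$-valued estimators of $\gamma$, $a$ and $b$ attain the uniform rate $\sqrt k$, assumed by Ferreira, de Haan and Lin (2005), for all exact Pareto processes with smallest index $\underline\gamma$. Otherwise Lemma 2.2, with $c_n$ in place of $k$, would give (10) in the whole range (1). The end of the proof of Theorem 1.1 would then contradict Theorem 4.1.*

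**Remark 4.2.** *Pointwise fitting can fail inside the range (b). Let $\log X=\zeta+\sum_j\epsilon_j\sum_{i\le4^{n_j}}\eta_{ji}\phi_{ji}$, where now $3\le n_j\uparrow\infty$, $\epsilon_j=(\log n_j)^{-1/2}$, the $\eta_{ji}$ are independent random signs, and all the $\phi_{ji}$ are tents of height one with disjoint supports. Take $n=n_j$ and $k=\lfloor\sqrt n\rfloor$. With probability tending to one, some tent of stage $j$ has sign $+$ exactly for the $k$ observations with the largest $\zeta$. At its peak the Hill estimator equals $1+2\epsilon_j+O_P(k^{-1/2})$. The usual estimate of $P\{X(s)>n\}\sim1/n$ at that point is then too large by a factor $k^{(2+o_P(1))\epsilon_j}$, which tends to infinity.*

## References

[1] E. Arias-Castro, E.J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist. 36, 2008, 1726-1757.

[2] H. Drees and L. de Haan. Estimating failure probabilities. Bernoulli 21, 2015, 957-1001.

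[3] H. Drees, L. de Haan and F. Turkman. Extreme value estimation for discretely sampled continuous processes. Extremes 21, 2018, 533-550.

[4] R.M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. 1, 1967, 290-330.

[5] J.H.J. Einmahl and T. Lin. Asymptotic normality of extreme value estimators on C[0,1]. Ann. Statist. 34, 2006, 469-492.

[6] A. Ferreira and L. de Haan. The generalized Pareto process; with a view towards application and simulation. Bernoulli 20, 2014, 1717-1737.

[7] A. Ferreira, L. de Haan and T. Lin. On the estimation of the probability of a failure set. Preprint, 2005.

[8] L. de Haan and T. Lin. On convergence toward an extreme value distribution in C[0,1]. Ann. Probab. 29, 2001, 467-483.

[9] L. de Haan and T. Lin. Weak consistency of extreme value estimators in C[0,1]. Ann. Statist. 31, 2003, 1996-2012.

[10] L. de Haan and A.K. Sinha. Estimating the probability of a rare event. Ann. Statist. 27, 1999, 732-759.

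[11] N.C. Jain and M.B. Marcus. Central limit theorems for C(S)-valued random variables. J. Funct. Anal. 19, 1975, 216-231.

[12] J. Pickands III. Statistical inference using extreme order statistics. Ann. Statist. 3, 1975, 119-131.
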